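\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[mathscr]{eucal}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\BB}{\mathscr B}
\newcommand{\rt}{\tilde\rho}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{An HDG Method for Dirichlet Boundary Control of Convection Diffusion PDEs: Optimal Rates in Polygons on Boundary Concentrated Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hybridizable discontinuous Galerkin (HDG) method of Hu, Mateos, Singler and Zhang for an unconstrained Dirichlet boundary control problem governed by a convection diffusion equation. The velocity is assumed to be smooth, with nonpositive divergence. For fluxes of degree $k$, the original analysis gives at best the rate $N^{-(k+1/2)/2}$ for the control on a convex polygon with $N$ elements. We prove that, on shape regular meshes graded toward the boundary and the corners, the control converges at the rate $N^{-(s+1/2)}$ for data in $H^s(\Omega)$, $0\le s<k+1/2$. This holds for every $k\ge0$ and every Lipschitz polygon, convex or not. For smooth data it amounts to any order below $2k+2$ in the mean mesh size $N^{-1/2}$. In a Lipschitz polyhedron we obtain the rate $N^{-(s+1/2)/2}$, provided $s$ also lies below an explicit threshold set by the edges and vertices. Both rates are optimal in the worst case over the data: no $N$-dimensional space of controls gives a better one.
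\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$. Given $f,y_d\in L^2(\Omega)$ and $\gamma>0$, we look for the control $u\in L^2(\Gamma)$ that minimizes
\begin{equation}\label{cost}
J(u)=\frac12\norm{y-y_d}^2_{L^2(\Omega)}+\frac\gamma2\norm{u}^2_{L^2(\Gamma)},
\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
Ly:=-\Delta y+\bm\beta\cdot\nabla y=f\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma .
\end{equation}
We fix an integer $k\ge0$, which will be the polynomial degree of the discrete fluxes, and assume
\begin{equation}\label{beta}
\bm\beta\in[C^{k+2}(\overline\Omega)]^d,\qquad \nabla\cdot\bm\beta\le0 .
\end{equation}
The minimizer is characterized by \eqref{state} together with
\begin{equation}\label{adjoint}
L^*z:=-\Delta z-\nabla\cdot(\bm\beta z)=y-y_d\quad\text{in }\Omega,\qquad z=0,\quad \gamma u=\partial_nz\quad\text{on }\Gamma .
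\end{equation}
The control is thus a normal derivative, and it inherits the corner singularities of $\nabla z$. Below, $\vartheta$ is the largest interior angle of $\Omega$ (the largest dihedral angle if $d=3$), and $N$ is the number of elements in the mesh.

Linear conforming elements for the case $\bm\beta=0$ have been analyzed in \cite{CR,MRV,AMPR18,PV}, and regularity in polygons is studied in \cite{AMPR15}. On general quasi-uniform meshes of a polygon the control converges with order $\min\{1,\pi/\vartheta-1/2\}$, up to an arbitrarily small loss. Specially structured meshes, with or without corner grading, allow orders up to $3/2$ \cite{AMPR18,AMPR19}.

Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} are well suited to this problem, since the Dirichlet data and the normal flux both appear in their formulation. Hu, Mateos, Singler and Zhang \cite{HMSZ} introduced an HDG method for \eqref{cost}--\eqref{state} that uses degree $k$ for the fluxes $\bm q=-\nabla y$ and $\bm p=-\nabla z$, and degree $k+1$ for the states and traces. Their main theorem concerns convex domains and gives order at most $k+1/2$ for the control. For a polygon with $\vartheta<2\pi/3$, $k=1$, $f=0$ and $y_d\in H^s(\Omega)$, $1/2<s<1$, it gives every order below $\min\{s+1/2,\pi/\vartheta-1/2\}$. The analysis was extended to all convex polygons in \cite{Gong}, and related schemes are treated in \cite{CFSZ,CSZ,BHY}. For the Poisson equation and a standard HDG method, Chen, Monk and Zhang \cite{CMZ} reached order $k+1$ up to a logarithm, assuming a convex polygon and a smooth solution. On a quasi-uniform planar mesh, order $k+1$ is the rate $N^{-(k+1)/2}$.

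Since the control lives on $\Gamma$, it is natural to put most of the elements there. Boundary concentrated $hp$ elements were developed in \cite{KM} and applied to Neumann control in \cite{BPW}. The work closest to ours is that of Pfefferer and Winkler \cite{PW}, who treat Dirichlet control of the Poisson equation in polygons with linear elements of size $h^2$ at the boundary and $h$ in the interior. They obtain the rate $N^{-1}$ up to logarithms if $\vartheta<2\pi/3$, and $N^{-(\pi/\vartheta-1/2)+\varepsilon}$ otherwise.

We show that the method of \cite{HMSZ}, with the local mesh size in its stabilization, attains the best possible rate in every polygon and for every degree. Let $f,y_d\in H^s(\Omega)$ with $0\le s<k+1/2$. On sufficiently fine meshes, graded as in Section~\ref{sec:mesh}, we prove
\begin{equation}\label{intro}
\norm{u-u_h}_{L^2(\Gamma)}\le CN^{-(s+1/2)/(d-1)}\big(\norm f_{H^s(\Omega)}+\norm{y_d}_{H^s(\Omega)}\big).
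\end{equation}
For $d=2$ there is no condition on the angles. For $d=3$ we need an upper bound on $s$ that depends on $\Omega$; it allows $s\le1/2$ in every convex polyhedron and $s<5/2$ in a box. In Section~\ref{sec:lower} we prove that the exponent in \eqref{intro} cannot be increased.

As an example, take $k=1$ and smooth data. On a rectangle, \cite{HMSZ} gives the rate $N^{-3/4+\varepsilon}$ and \cite{PW} gives $N^{-1}$ up to logarithms. On an L-shaped domain, \cite{HMSZ} does not apply and \cite{PW} gives $N^{-1/6+\varepsilon}$. Estimate \eqref{intro} gives $N^{-2+\varepsilon}$ on both domains, and $N^{-(k+1)+\varepsilon}$ for general $k$. We also bound the errors in the states and fluxes. Note that \eqref{beta} asks for more smoothness of $\bm\beta$ than \cite{HMSZ} does.

From \cite{HMSZ} we take the scheme, its coercivity and adjointness properties, and the comparison with an auxiliary discrete state. From \cite{PW} we take the regularized distance to $\Gamma$ as a weight, and the device of enlarging the regularization to absorb the duality term. Our weighted energy argument is of Nitsche--Schatz type \cite{NS}, and the use of residual bounds in an a priori analysis follows Gudi \cite{Gudi}.

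Two further ingredients are needed. Lemma~\ref{lem:key} is an approximation estimate for weights that may involve high powers of the distance to $\Gamma$, together with powers of the distance to the corners and edges. Lemma~\ref{lem:state} shows that the state error is as small as the right side of \eqref{intro} when it is tested with a discrete solution of the homogeneous state equation. An $L^2(\Omega)$ bound for that error would not suffice, since it is limited to order $k+2$ in the largest element size.

\section{Analysis of the Dirichlet Control Problem}

We write $\norm\cdot_{s,D}$ and $|\cdot|_{s,D}$ for the Sobolev--Slobodeckij norm and seminorm of $H^s(D)$, and $\norm\cdot_D$ for the norm of $L^2(D)$. The set is omitted when $D=\Omega$. Volume and surface inner products are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. The symbols $\lesssim$ and $\simeq$ hide constants that do not depend on the functions involved or on the fineness of the mesh. The letter $A$ stands for either $L$ or $L^*$.

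Let $\Sigma$ be the set of corners of $\Omega$ if $d=2$, and the union of its closed edges if $d=3$. Put
\[
\delta(x)=\dist(x,\Gamma),\qquad \rho(x)=\dist(x,\Sigma).
\]
The singular exponent of $\Omega$ is
\[
\eta=\pi/\vartheta\quad(d=2),\qquad \eta=\min\{\pi/\vartheta,\ \min_V\lambda_V+1/2\}\quad(d=3).
\]
Here $V$ runs over the vertices, $\lambda_V>0$, and $\lambda_V(\lambda_V+1)$ is the first Dirichlet eigenvalue of the spherical section of the tangent cone at $V$. We always have $\eta>1/2$. Moreover, $\eta>1$ if $\Omega$ is convex, and $\eta=2$ for a rectangle or a box. We set $\eta_*=\min\{\eta,2\}$.

Fix $c_0\le1/32$ such that, for each $x\in\overline\Omega\setminus\Sigma$, the ball of radius $16c_0\rho(x)$ about $x$ meets at most one face of $\Omega$. We denote by $B(x,R)$ the intersection of $\Omega$ with the ball of radius $R$ about $x$, and by $jB$ the set $B(x,jR)$. We call $B=B(x,R)$ a \emph{flat ball} if $x\in\overline\Omega$ and $R\le c_0\rho(x)$. On such a ball and its multiples we use the scaled norm $\norm v^*_{s,B}=\norm v_B+R^s|v|_{s,B}$.

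If $v\in H^1(2B)$ vanishes on the part of the boundary that lies in $\Gamma$, the classical interior and half-ball estimates give
\begin{align}
\norm v^*_{s+2,B}&\lesssim\norm v_{2B}+R^2\norm{Av}^*_{s,2B},&&0\le s\le k+1,\label{loc1}\\
\norm{\nabla^jv}_{L^\infty(B)}&\lesssim R^{-j-d/2}\norm v_{2B}\quad\text{if }Av=0\text{ in }2B,&&0\le j\le k+2.\label{loc2}
\end{align}
The pair $B,2B$ may be replaced by any two fixed nested multiples of $B$ inside $16B$.

Choose a Whitney cover $\mathcal W$ of $\Omega$ by flat balls $B=B(x_B,R_B)$ with $R_B=c_0\rho(x_B)$, such that the sets $8B$ have bounded overlap. The Kondratiev space $\KK^s_c$ has the norm
\[
\norm v^2_{\KK^s_c}=\sum_{B\in\mathcal W}R_B^{-2c}\big(\norm v^*_{s,2B}\big)^2 .
\]
Using $B$ or $4B$ in place of $2B$ gives an equivalent norm. For integer $s$, so does $\sum_{j\le s}\norm{\rho^{j-c}\nabla^jv}$. The trace inequality on each ball yields
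\begin{equation}\label{trace}
\norm{\rho^{1/2-c}v}_\Gamma\lesssim\norm v_{\KK^1_c}.
\end{equation}

\subsection{Study of the state equation}

By \eqref{beta} and Hardy's inequality, for each $g\in L^2(\Omega)$ the equation $A\psi=g$ has a unique solution $\psi\in H^1_0(\Omega)$, and
\begin{equation}\label{energy}
\norm{\psi/\delta}+\norm{\nabla\psi}\lesssim\norm{\delta g}.
\end{equation}
Whenever we solve $A\psi=g$, we mean this solution. We use one known result on singularities; see \cite{Kon} for $d=2$ and \cite[Chapter~4, in particular Lemma~4.3.1]{MR} for $d=3$:
\begin{equation}\label{kondratiev}
\norm\psi_{\KK^2_{1+c}}\lesssim\norm{\rho^{1-c}\Delta\psi}\qquad\text{for }0\le c<\eta,
\end{equation}
for every $\psi\in H^1_0(\Omega)$ for which the right side is finite.

\begin{lemma}\label{lem:weighted}
Let $|c|<\eta$, $\rho_0\ge0$, $W=(\rho+\rho_0)^{-c}$ and $0\le\theta<3/2$. If $A\psi=g\in L^2(\Omega)$, then, uniformly in $\rho_0$,
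\begin{align}
\sum_{j=0}^2\norm{W\rho^{j-1}\nabla^j\psi}&\lesssim\norm{W\rho g},\label{w1}\\
\norm{W\rho^{-1}\psi}&\lesssim\norm{W\rho\,(\delta/\rho)^\theta g}.\label{w2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{loc1}, it suffices in \eqref{w1} to bound the term $j=0$. That bound for $(A,W)$ is dual to the same bound for $(A^*,1/W)$.

Let $\rho_0=0$. The case $c=0$ follows from \eqref{energy}. Let $c>0$, and suppose \eqref{w1} holds for $c'=\max\{c-1,0\}$. Then
\[
\norm{\rho^{1-c}(|\psi|+|\nabla\psi|)}\lesssim\norm{\rho^{1-c'}g}\lesssim\norm{\rho^{1-c}g},
\]
and \eqref{kondratiev} gives \eqref{w1} for $c$. This covers $0\le c<\eta$ in finitely many steps, and duality covers negative $c$. If $\rho_0>0$ and $c\le0$, then $W\simeq\rho^{|c|}+\rho_0^{|c|}$, and we add two estimates already proved. Duality then covers $c>0$.

A function $v\in H^2(0,1)$ with $v(0)=0$ satisfies $|v(x)|\lesssim x\norm v_{2,(0,1)}$. Applying this along normal lines in each Whitney ball, and using $\theta<3/2$, we find for the solution of $A^*v=\phi$ that
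\[
\norm{W^{-1}\rho^{-1}(\rho/\delta)^\theta v}\lesssim\sum_{j=0}^2\norm{W^{-1}\rho^{j-1}\nabla^jv}\lesssim\norm{W^{-1}\rho\phi}.
\]
Since $(\psi,\phi)=(g,v)$, this proves \eqref{w2}.
\end{proof}

The next lemma takes the place of a pointwise bound for Green's function.

\begin{lemma}\label{lem:offdiag}
Let $B=B(x,R)$ and $B'=B(x',R)$ be flat balls with $|x-x'|\ge4R$ and $\delta(x)+\delta(x')\lesssim R$. If $A\psi=g$ and $g\in L^2(\Omega)$ vanishes outside $B'$, then
\[
|\nabla^{k+2}\psi(x)|\lesssim R^{-d-k-1}\int_{B'}\delta|g| .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be supported in $2B$ with $\norm\phi=1$, and let $A^*v=\phi$. By \eqref{energy}, $\norm v_{2B'}\lesssim R^2$. Since $A^*v=0$ in $2B'$, \eqref{loc2} gives $|v|+R|\nabla v|\lesssim R^{2-d/2}$ on $\frac32B'$. As $v$ vanishes on $\Gamma$, it follows that $|v|\lesssim\delta R^{1-d/2}$ on $B'$. The identity $(\psi,\phi)=(g,v)$ now shows that $\norm\psi_{2B}\lesssim R^{1-d/2}\int\delta|g|$. Finally, apply \eqref{loc2} to $\psi$ on $B$.
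\end{proof}

For $L^*\psi=g$ define $S^*g=-\partial_n\psi$. By \eqref{w1} and \eqref{trace} with $c=1/2$, the operator $S^*:L^2(\Omega)\to L^2(\Gamma)$ is bounded. We denote its adjoint by $S$. The \emph{very weak solution} of \eqref{state} is the function $y\in L^2(\Omega)$ with
\begin{equation}\label{veryweak}
(y,g)=(f,\psi)+\langle u,S^*g\rangle_\Gamma\qquad\text{whenever }L^*\psi=g\in L^2(\Omega).
\end{equation}
In particular, $Su$ is the solution for $f=0$.

\subsection{Study of the control problem}

The functional $J$ is continuous, coercive and strictly convex. Its unique minimizer is characterized by $\gamma u+S^*(y-y_d)=0$, which is \eqref{adjoint}. We write
\[
\DD=\norm f_{s,\Omega}+\norm{y_d}_{s,\Omega}.
\]

\begin{theorem}\label{thm:reg}
Let $0\le s<k+1/2$, $1/2<b<\eta_*$ and $b\le s+1$. If $f,y_d\in H^s(\Omega)$, then
\[
\norm z_{\KK^{s+2}_{b+1}}+\norm y_{\KK^{s+1}_b}+\norm{\Delta y}_{\KK^s_{b-1}}+\norm{\rho^{1/2-b}u}_\Gamma\lesssim\DD .
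\]
\end{theorem}

\begin{proof}
The set $\Sigma$ has codimension two, so Hardy's inequality gives $\norm{\rho^{-\theta}v}\lesssim\norm v_{\theta,\Omega}$ for $0\le\theta<1$. Since $b-1<1$ and $b-1\le s$, the space $H^s(\Omega)$ embeds in $\KK^s_{b-1}$. Also, $J(u)\le J(0)$ gives $\norm y\lesssim\DD$.

Suppose $\norm y_{\KK^{s'}_{b'-1}}\lesssim\DD$ for some $0\le s'\le s$ and $1/2<b'\le b$. Then \eqref{w1}, \eqref{loc1} and \eqref{trace} yield
\[
\norm z_{\KK^{s'+2}_{b'+1}}+\norm{\rho^{1/2-b'}u}_\Gamma\lesssim\DD .
\]
Next, apply \eqref{w1} and \eqref{trace} with $c=1-b'$ to the function $\psi$ in \eqref{veryweak}. This gives
\[
\norm\psi+\norm{\rho^{b'-1/2}S^*g}_\Gamma\lesssim\norm{\rho^{b'}g},
\]
and hence $\norm{\rho^{-b'}y}\lesssim\DD$. In a flat ball, $u$ is the trace of $\gamma^{-1}\bm n\cdot\nabla z$ with a constant vector $\bm n$. Local regularity at a smooth boundary for solutions defined by transposition \cite[Chapter~2]{LM} gives
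\[
\norm y^*_{s'+1,B}\lesssim\norm y_{2B}+R_B^2\norm f^*_{s',2B}+\norm{\nabla z}^*_{s'+1,2B},\qquad B\in\mathcal W .
\]
Summing, we obtain $\norm y_{\KK^{s'+1}_{b'}}\lesssim\DD$.

Start this argument with $s'=0$ and $b'=\min\{b,1\}$. Because $b<2$, all later steps can use $b'=b$, and each raises $s'$ by one until $s$ is reached. The bound for $\Delta y=\bm\beta\cdot\nabla y-f$ follows.
\end{proof}

\section{HDG Formulation and Meshes}

Let $\Th$ be a conforming, shape regular partition of $\Omega$ into $N$ simplices $K$ of diameter $h_K$, and let $h=\max_Kh_K$. The products $(\cdot,\cdot)_{\Th}$ and $\langle\cdot,\cdot\rangle_{\partial\Th}$ are summed over the elements and their boundaries. As in \cite{HMSZ}, $\bm V_h$ consists of the discontinuous piecewise polynomial vector fields of degree $k$, $W_h$ of the discontinuous piecewise polynomials of degree $k+1$, and $M_h$ of the functions on the mesh skeleton that have degree $k+1$ on each face. We split $M_h=M_h(o)\oplus M_h(\partial)$ according to interior and boundary faces. The $L^2$ projections onto $W_h$ and $M_h$ are $\Pi$ and $P_M$.

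\subsection{The HDG Formulation}

The unknowns are $\bm q_h,\bm p_h\in\bm V_h$, $y_h,z_h\in W_h$, $\widehat y_h\in M_h$ and $\widehat z_h\in M_h(o)$. The discrete control is $u_h=\widehat y_h|_\Gamma$. We require
\begin{subequations}\label{hdg}
\begin{align}
(\bm q_h,\bm v)_{\Th}-(y_h,\nabla\cdot\bm v)_{\Th}+\langle\widehat y_h,\bm v\cdot\bm n\rangle_{\partial\Th}&=0,\label{hdga}\\
-(\bm q_h+\bm\beta y_h,\nabla w)_{\Th}-(y_h\nabla\cdot\bm\beta,w)_{\Th}+\langle(\widehat{\bm q}_h+\bm\beta\widehat y_h)\cdot\bm n,w-\widehat w\rangle_{\partial\Th}&=(f,w),\label{hdgb}\\
(\bm p_h,\bm v)_{\Th}-(z_h,\nabla\cdot\bm v)_{\Th}+\langle\widehat z_h,\bm v\cdot\bm n\rangle_{\partial\Th}&=0,\label{hdgc}\\
-(\bm p_h-\bm\beta z_h,\nabla w)_{\Th}+\langle(\widehat{\bm p}_h-\bm\beta\widehat z_h)\cdot\bm n,w-\widehat w\rangle_{\partial\Th}&=(y_h-y_d,w),\label{hdgd}\\
\langle\gamma u_h+\widehat{\bm p}_h\cdot\bm n,\phi\rangle_\Gamma&=0\label{hdge}
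\end{align}
\end{subequations}
for all $(\bm v,w,\widehat w,\phi)\in\bm V_h\times W_h\times M_h(o)\times M_h(\partial)$. On $\partial K$ the numerical fluxes are
\[
\widehat{\bm q}_h\cdot\bm n=\bm q_h\cdot\bm n+(h_K^{-1}+\tau_1)(y_h-\widehat y_h),\qquad
\widehat{\bm p}_h\cdot\bm n=\bm p_h\cdot\bm n+(h_K^{-1}+\tau_2)(z_h-\widehat z_h).
\]
This is the method of \cite{HMSZ} with $h_K^{-1}$ in place of $h^{-1}$. For fixed $k$ it has $O(N)$ unknowns.

\subsection{Boundary concentrated meshes}\label{sec:mesh}

The meshes depend on a size $H\in(0,1]$ and on two exponents $\mu,\nu\in(0,1]$. Define
\begin{equation}\label{weights}
\rho_0=H^{1/\nu},\qquad\rt=\rho+\rho_0,\qquad\ell=H\rt^{\,1-\nu},\qquad\sigma=\delta+\ell,\qquad t=\sigma/\ell .
\end{equation}
We require
\begin{equation}\label{mesh}
h_K\simeq\ell^\mu\sigma^{1-\mu}=\sigma t^{-\mu}\qquad\text{on every }K\in\Th .
\end{equation}
Elements at the boundary have size $\ell$, which decreases from about $H$ to $\rho_0$ as one approaches $\Sigma$. The largest elements have size $h\simeq H^\mu$. The choice $\mu=\nu=1$ gives quasi-uniform meshes, and $\mu=1/2$, $\nu=1$ gives the meshes of \cite{PW}. The definitions imply
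\begin{equation}\label{elementary}
\rho_0\le\ell\le\rt,\qquad\frac\delta\rho\le\frac\sigma\rt\le2,\qquad1\le t\le\frac{2\rt^{\,\nu}}H,\qquad|\nabla\ell|\le\frac\ell\rt,\qquad|\nabla\sigma|\le2 .
\end{equation}

Such meshes can be generated from a suitably labeled initial mesh by conforming bisection, marking $K$ as long as $h_K>\min_K\sigma t^{-\mu}$. Each element $K'$ created by the refinement of a marked $K$ satisfies $h_K+\dist(K,K')\lesssim h_{K'}$ \cite{Ste}. Since $\sigma t^{-\mu}$ is Lipschitz uniformly in $H$, the final mesh satisfies both bounds in \eqref{mesh}.

\begin{lemma}\label{lem:count}
Let $\mu<1-1/d$. If $d=2$, then $N\lesssim H^{-1}$. If $d=3$ and $\nu\ne1/2$, then $N\lesssim H^{-\max\{2,1/\nu\}}$.
\end{lemma}

\begin{proof}
We have $N\simeq\int_\Omega\ell^{-d}t^{-d(1-\mu)}$. On the set where $R\le\rt<2R$ we have $\ell\simeq\ell_R:=HR^{1-\nu}$, and the part of this set where $t\le2^i$ has volume $\lesssim2^i\ell_RR$. As $d(1-\mu)>1$, the set contributes at most $CR\ell_R^{1-d}$ to the integral. This is $CH^{-1}R^\nu$ for $d=2$ and $CH^{-2}R^{2\nu-1}$ for $d=3$. Sum over $R=2^j\rho_0\lesssim1$, $j\ge0$.
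\end{proof}

\section{Error Analysis}

\subsection{Assumptions and Main Result}

In addition to \eqref{beta}, we assume the following.
\begin{description}
\item[(A1)] The meshes are uniformly shape regular and satisfy \eqref{mesh} with constants independent of $H$.
\item[(A2)] $\tau_2$ is bounded independently of the mesh, and $\tau_1=\tau_2+\bm\beta\cdot\bm n$.
\item[(A3)] $\tau_2+\frac12\bm\beta\cdot\bm n\ge0$ on $\partial\Th$.
\end{description}
We assume neither convexity of $\Omega$ nor regularity of the solution.

\begin{theorem}\label{thm:main}
Let $f,y_d\in H^s(\Omega)$ with $0\le s<k+1/2$, and put
\[
r=s+\tfrac12,\qquad m=\min\{s,k\}.
\]
Let $\mu,\nu\in(0,1]$ satisfy
\begin{equation}\label{grading}
\mu>\frac r{k+m+2},\qquad\nu<\frac{\eta_*-1/2}r .
\end{equation}
Under the above assumptions there is $H_0>0$, independent of $f$ and $y_d$, such that for $H\le H_0$ the system \eqref{hdg} has a unique solution and
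\begin{align*}
\norm{u-u_h}_\Gamma&\lesssim H^r\DD,\\
\norm{y-y_h}+\norm{z-z_h}&\lesssim(H^r+h^{m+2})\DD,\\
\norm{\bm p-\bm p_h}&\lesssim(H^r+h^{m+1})\DD .
\end{align*}
If in addition $\nu r\ge1/2$, then
\[
\norm{\bm q-\bm q_h}\lesssim(H^{r-1/(2\nu)}+h^{m+1})\DD .
\]
\end{theorem}

The bound for the control involves only the boundary mesh size $H$, although the interior elements may be larger than $H^{1/2}$. The extra condition for $\bm q$ requires $\eta>1$; at a reentrant corner, $\bm q$ need not be square integrable. For a convex polygon, $k=1$ and $\mu=\nu=1$, the theorem gives the orders found in \cite{HMSZ,Gong}. Smaller values of $\mu$ and $\nu$ give the following rates.

\begin{corollary}\label{cor:main}
Let $f,y_d\in H^s(\Omega)$ with $0\le s<k+1/2$. In each of the following cases, $\mu$ and $\nu$ can be chosen so that the stated bound holds under \eqref{beta} and \textup{(A1)--(A3)} for all sufficiently small $H$.
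\begin{enumerate}
\item If $d=2$, then $\norm{u-u_h}_\Gamma\lesssim N^{-(s+1/2)}\DD$.
\item If $d=3$ and $s+1/2<2\eta_*-1$, then $\norm{u-u_h}_\Gamma\lesssim N^{-(s+1/2)/2}\DD$.
\item If $d=3$, $s+1/2\ge2\eta_*-1$ and $\varepsilon>0$, then $\norm{u-u_h}_\Gamma\lesssim N^{-(\eta_*-1/2)+\varepsilon}\DD$.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequality $2r<k+m+2$ holds both for $s\le k$ and for $k<s<k+1/2$. We can therefore take $\mu<1/2$ in \eqref{grading}. In the first case take any admissible $\nu$. In the second take an admissible $\nu>1/2$. In the third take $\nu r$ close to $\eta_*-1/2$, so that $\nu<1/2$. Then combine Theorem~\ref{thm:main} with Lemma~\ref{lem:count}.
\end{proof}

In particular, data in $H^{k+1/2}(\Omega)$ give the rate $N^{-(k+1)+\varepsilon}$ on every Lipschitz polygon, on meshes that depend on $\varepsilon$.

\subsection{Preliminary material}

\paragraph{The primal form.}
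Let $X_h=W_h\times M_h$ and $X_h^0=W_h\times M_h(o)$. We abbreviate a pair $(v,\widehat v)$ by $v$, and put $[v]=v-\widehat v$ on $\partial K$. A function in $H^1(\Omega)$ is paired with its own trace, so that $[v]=0$. Define the lifting $\bm R[v]\in\bm V_h$ by
\[
(\bm R[v],\bm v)_K=\langle[v],\bm v\cdot\bm n\rangle_{\partial K}\qquad\text{for all }\bm v\in\bm V_h .
\]
Then $\norm{\bm R[v]}_K\lesssim h_K^{-1/2}\norm{[v]}_{\partial K}$. Equations \eqref{hdga} and \eqref{hdgc} say that
\begin{equation}\label{fluxes}
\bm q_h=-\nabla y_h+\bm R[y_h],\qquad\bm p_h=-\nabla z_h+\bm R[z_h].
\end{equation}
Set $\BB=\sum_K\BB_K$, where
\begin{align*}
\BB_K(v,w)&=(\nabla v,\nabla w)_K-\langle\partial_nv,[w]\rangle_{\partial K}-\langle[v],\partial_nw\rangle_{\partial K}+(\bm R[v],\bm R[w])_K\\
&\quad+(\bm\beta\cdot\nabla v,w)_K+\langle(h_K^{-1}+\tau_2)[v],[w]\rangle_{\partial K}-\langle\bm\beta\cdot\bm n[v],\widehat w\rangle_{\partial K}.
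\end{align*}
For discrete arguments the first line equals $(\nabla v-\bm R[v],\nabla w-\bm R[w])_K$, because $\nabla W_h\subset\bm V_h$. After inserting \eqref{fluxes}, the left side of \eqref{hdgd} is $\BB(w,z_h)$ for every $w\in X_h$. For $w\in X_h^0$, the left side of \eqref{hdgb} is $\BB(y_h,w)$. To see this, integrate the convection term by parts, and use (A2) and $\langle\bm\beta\cdot\bm n\,\widehat y_h,\widehat w\rangle_{\partial\Th}=0$.

We use the norms
\[
\tn v_K^2=\norm v_K^2+\norm{\nabla v}_K^2+h_K\norm{\nabla v}^2_{\partial K}+h_K^{-1}\norm{[v]}^2_{\partial K},\qquad\tn v^2=\sum_K\tn v_K^2 .
\]
We take $H_0$ so small that $h\norm{\tau_1}_{L^\infty}\le1/2$. The last two terms of $\BB_K(v,v)$ add up to $\langle(h_K^{-1}+\tau_1)[v]-\bm\beta\cdot\bm n\,v,[v]\rangle_{\partial K}$. The trace, inverse and Young inequalities therefore give
\begin{equation}\label{local}
|\BB_K(v,w)|\lesssim\tn v_K\tn w_K,\qquad\BB_K(\xi,\xi)\ge c\tn\xi_K^2-C\norm\xi_K^2\quad(\xi\in X_h).
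\end{equation}
For $\xi\in X_h^0$, integration by parts, (A3) and the discrete Poincar\'e inequality \cite{Bre} give
\begin{equation}\label{coercive}
\BB(\xi,\xi)=\norm{\nabla\xi-\bm R[\xi]}_{\Th}^2+\langle(h_K^{-1}+\tau_2+\tfrac12\bm\beta\cdot\bm n)[\xi],[\xi]\rangle_{\partial\Th}-\tfrac12(\xi\nabla\cdot\bm\beta,\xi)\gtrsim\tn\xi^2 .
\end{equation}

\paragraph{Approximation.}
Let $I_hv=(\Pi v,P_M\widehat v)$ and $E_K(\psi)=\tn{\psi-I_h\psi}_K$. We have
\begin{align}
E_K(\psi)&\lesssim h_K^{j+1}|\psi|_{j+2,K}\qquad\text{for real }0\le j\le k,\label{app1}\\
E_K(\psi)&\lesssim h_K^{1/2}\big(\norm{\rho^{-1/2}\nabla\psi}_K+\norm{\rho^{1/2}\nabla^2\psi}_K\big).\label{app2}
\end{align}
The first bound is the Bramble--Hilbert lemma \cite{DS}, and it implies the second if $\dist(K,\Sigma)\ge h_K$. Otherwise $\rho\le2h_K$ on $K$. In that case \eqref{app2} follows from
\[
E_K(\psi)\lesssim\norm{\nabla\psi}_K+h_K^{1/2}\norm{\nabla\psi}_{\partial K},\qquad
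\norm{\nabla\psi}^2_{\partial K}\lesssim h_K^{-1}\norm{\nabla\psi}_K^2+\int_K|\nabla\psi||\nabla^2\psi| .
\]

\paragraph{Discrete solution operators.}
By Lemma~\ref{lem:weighted}, solutions with right sides in $L^2(\Omega)$ belong to $\KK^2_{3/2}\subset W^{2,1}(\Omega)$, and their gradients have square integrable traces on all faces. If $L\varphi=\phi$ and $L^*\psi=g$, elementwise integration by parts gives
\begin{equation}\label{consistent}
\BB(\varphi,w)=(\phi,w)\quad(w\in X_h^0),\qquad\BB(w,\psi)=(g,w)-\langle\widehat w,S^*g\rangle_\Gamma\quad(w\in X_h).
\end{equation}
The first identity also holds for $w=\psi$.

Let $\psi_h\in X_h^0$ solve $\BB(w,\psi_h)=(g,w)$ for all $w\in X_h^0$. Its projected numerical flux on $\Gamma$ is
\begin{equation}\label{Shstar}
S_h^*g=-\partial_n\psi_h+\bm R[\psi_h]\cdot\bm n+P_M\big((h_K^{-1}+\tau_2)[\psi_h]\big)\in M_h(\partial).
\end{equation}
Then $\BB(w,\psi_h)=(g,w)-\langle\widehat w,S_h^*g\rangle_\Gamma$ for all $w\in X_h$. Hence the error $e=\psi-\psi_h$ satisfies
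\begin{equation}\label{galerkin}
\BB(w,e)=-\langle\widehat w,(S^*-S_h^*)g\rangle_\Gamma\qquad\text{for all }w\in X_h .
\end{equation}

For $v\in L^2(\Gamma)$, let $y_h(v)\in X_h$ have the boundary trace $P_Mv$ and satisfy $\BB(y_h(v),w)=(f,w)$ for all $w\in X_h^0$. Taking $w=\psi_h$ gives
\begin{equation}\label{discreteveryweak}
(y_h(v),g)=(f,\psi_h)+\langle v,S_h^*g\rangle_\Gamma .
\end{equation}
Thus $y_h(v)=y_h(0)+S_hv$ in $\Omega$, where $S_h$ is the adjoint of $S_h^*$. The system \eqref{hdg} is equivalent to
\begin{equation}\label{reduced}
y_h=y_h(u_h),\qquad\gamma u_h+S_h^*(y_h-y_d)=0 .
\end{equation}
It has a unique solution, since $\gamma+S_h^*S_h$ is positive definite.

\paragraph{A normalization.}
Replacing $H$ by $MH$ in \eqref{weights}, with $M\ge1$, multiplies $\ell^\mu\sigma^{1-\mu}$ by a function with values in $[M^\mu,M^{1/\nu}]$. For fixed $M$ this changes only $H_0$ and the constants in Theorem~\ref{thm:main}. We may therefore assume that
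\begin{equation}\label{kappa}
h_K\le\kappa\,\sigma t^{-\mu}\qquad\text{on every }K,
\end{equation}
with $\kappa>0$ as small as we wish. Until $\kappa$ is fixed in Step~2, we do not use the lower bound in \eqref{mesh}, and all constants are independent of $\kappa$.

All weights below have the form $\omega=\sigma^{\alpha_1}t^{\alpha_2}$. By \eqref{elementary}, $|\nabla\omega|\lesssim\omega/\sigma$. Hence $\omega$ is comparable on $K$ to its value $\omega_K$ at the barycenter. We set
\[
\tn v_\omega^2=\sum_K\omega_K^2\tn v_K^2,\qquad E_\omega(\psi)^2=\sum_K\omega_K^2E_K(\psi)^2 .
\]

Finally, cover $\{\rho\ge\rho_0\}$ by a family $\mathcal Q$ of balls $Q=B(x_Q,c_0\sigma(x_Q)/64)$ with $\rho(x_Q)\ge\rho_0$, such that the sets $8Q$ have bounded overlap. Put $B_Q=B(x_Q,c_0\rho(x_Q))$. Since $\sigma(x_Q)\le4\rho(x_Q)$, we have $8Q\subset\frac12B_Q$. On $8Q$, the functions $\sigma$ and $t$ are comparable to their values $\sigma_Q$ and $t_Q$ at the center. For small $\kappa$, any element patch that meets $Q$ lies in $2Q$. We assign each $Q$ to one Whitney ball $B\in\mathcal W$ whose closure contains $x_Q$. Then $4Q\subset2B$ and $B_Q\subset4B$.

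\subsection{Proof of Main Result}

The proof has seven steps. The first three treat the adjoint equation, the next two treat the state equation with the exact control, and the last two return to the coupled system. Put
\begin{equation}\label{ba}
b=\tfrac12+\nu r,\qquad a_0=r-\mu(m+1).
\end{equation}
By \eqref{grading}, $b$ satisfies the hypotheses of Theorem~\ref{thm:reg}, and we can fix $a_1$ and $a_2$ with
\[
\max\{0,a_0\}<a_1<\min\{r,\mu(k+1)\},\qquad a_2=\min\{a_1,\mu\}.
\]
The letter $a$ denotes either $a_1$ or $a_2$. We will often use
\begin{equation}\label{scales}
\rho_0^{\,b-1/2}=H^r,\qquad\ell^r=H^r\rt^{\,s+1-b},\qquad H^{r-a_0}\simeq h^{m+1}.
\end{equation}

\subsubsection{Step 1: Weighted approximation of solutions of Dirichlet problems.}

\begin{lemma}\label{lem:key}
Let $\omega=\sigma^{\alpha_1}t^{\alpha_2}$, and suppose that
\[
-k-\tfrac32<\alpha_1+\alpha_2<\tfrac12,\qquad|\alpha_1+\nu\alpha_2|<\eta,\qquad0\le\alpha_3\le\mu(k+1).
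\]
If $A\psi=g\in L^2(\Omega)$, then
\[
E_{\omega t^{\alpha_3}}(\psi)\lesssim\kappa^{1/2}\norm{\omega\sigma t^{(\alpha_3-\mu)_+}g}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\alpha_1+\alpha_2$ and $W=H^{-\alpha_2}\rt^{\,\alpha_1+\nu\alpha_2}$, so that $\omega=W(\sigma/\rt)^\lambda$. By \eqref{w2} with $\theta=(\lambda+1)_+$, and by \eqref{elementary},
\begin{equation}\label{global}
\norm{W\rt^{-1}\psi}\lesssim\norm{W\rt\,(\sigma/\rt)^{\lambda+1}g}=\norm{\omega\sigma g}.
\end{equation}

\emph{Elements near $\Sigma$.} The elements that meet $\{\rho\le\rho_0\}$ lie in $\{\rho\le2\rho_0\}$. On $U=\{\rho<4\rho_0\}$ we have $\sigma\simeq\rt\simeq\rho_0$ and $t\simeq1$, and $\omega\simeq W$ is comparable to a constant. Let $\zeta$ be a smooth function that equals one where $\rho\le2\rho_0$, vanishes where $\rho\ge3\rho_0$, and satisfies $|\nabla^j\zeta|\lesssim\rho_0^{-j}$. We use \eqref{app2}, then \eqref{w1} for $\zeta\psi$ with the weight $\rho^{-1/2}$, and then Caccioppoli's inequality. The sum over these elements satisfies
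\[
\sum E_K(\psi)^2\lesssim\kappa\rho_0\norm{\rho^{1/2}A(\zeta\psi)}^2\lesssim\kappa\big(\rho_0^2\norm g_U^2+\rho_0^{-2}\norm\psi_U^2\big).
\]
After multiplication by the squared weight, \eqref{global} gives the required bound.

Every other element lies in some $2Q$. For each $Q$ write $\psi=\psi_1^Q+\psi_2^Q+\psi_3^Q$, where the three terms are the solutions whose right sides are the restrictions of $g$ to $8Q$, to $B_Q\setminus8Q$, and to $\Omega\setminus B_Q$.

\emph{The near part.} By \eqref{energy}, $\norm{\psi_1^Q}_{4Q}\lesssim\sigma_Q^2\norm g_{8Q}$. Hence $|\psi_1^Q|_{2,2Q}\lesssim\norm g_{8Q}$ by \eqref{loc1}. From \eqref{app1} and \eqref{kappa} we get
\[
\sum_Q\sum_{K\subset2Q}(\omega t^{\alpha_3})_K^2E_K(\psi_1^Q)^2\lesssim\kappa^2\norm{\omega\sigma t^{\alpha_3-\mu}g}^2 .
\]

For the other two parts we use \eqref{app1} with $j=k$, and $t^{\alpha_3}h_K^{k+1}\le\kappa\sigma^{k+1}$. In view of \eqref{global}, it suffices to prove for each $B\in\mathcal W$ and $i=2,3$ that
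\begin{equation}\label{goal}
\sum_{Q\text{ assigned to }B}\norm{\omega\sigma^{k+1}\nabla^{k+2}\psi_i^Q}_{2Q}^2\lesssim\norm{\omega\sigma g}^2_{4B}+\norm{W\rt^{-1}\psi}^2_{4B}.
\end{equation}
Suppose the sum is not empty, and write $R=R_B$. On $4B$ we have $\rt\simeq R$, and $\ell$ and $W$ are comparable to constants $\ell_B$ and $W_B$. By the choice of $c_0$, either $\delta\simeq R$ on $4B$, or $\delta$ is the distance to a fixed hyperplane there. In both cases we can choose Cartesian coordinates such that
\[
\sigma\simeq x_d,\qquad0<x_d\lesssim R,\qquad\omega\simeq W_B(x_d/R)^\lambda\qquad\text{on }4B .
\]

\emph{The intermediate part.} For $x\in2Q$ and $x'\in B_Q\setminus8Q$ we have $\sigma(x)+\sigma(x')\lesssim|x-x'|$. Partition $B_Q\setminus8Q$ into finitely many pieces, each contained in a ball $B(x',|x-x'|/8)$ centered at such a point $x'$. Applying Lemma~\ref{lem:offdiag} to each piece gives
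\[
|\nabla^{k+2}\psi_2^Q(x)|\lesssim\int_{4B}\frac{\sigma(x')|g(x')|}{(|x-x'|+x_d+x_d')^{d+k+1}}\,dx' .
\]
The right side does not depend on $Q$. The integral of $(|x-x'|+x_d+x_d')^{-d-k-1}$ over the first $d-1$ variables is at most $C(x_d+x_d')^{-k-2}$. By Young's convolution inequality in those variables, \eqref{goal} for $i=2$ follows if the kernel
\[
x_d^{\lambda+k+1}(x_d')^{-\lambda}(x_d+x_d')^{-k-2}
\]
defines a bounded operator on $L^2(0,\infty)$. This kernel is homogeneous of degree $-1$. By \cite[Theorem~319]{HLP}, the operator norm is at most
\[
\int_0^\infty\xi^{-\lambda-1/2}(1+\xi)^{-k-2}\,d\xi ,
\]
which is finite because $-k-3/2<\lambda<1/2$.

\emph{The far part.} Since $A\psi_3^Q=0$ in $B_Q$, \eqref{loc2} gives
\[
|\nabla^{k+2}\psi_3^Q|\lesssim R^{-k-2-d/2}\norm{\psi_3^Q}_{B_Q}\qquad\text{on }2Q .
\]
Applying \eqref{global} to $\psi_1^Q+\psi_2^Q=\psi-\psi_3^Q$, we obtain
\[
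W_BR^{-1}\norm{\psi_3^Q}_{B_Q}\lesssim\norm{W\rt^{-1}\psi}_{4B}+\norm{\omega\sigma g}_{4B}.
\]
Moreover, $\norm{\omega\sigma^{k+1}}_{4B}\lesssim W_BR^{k+1+d/2}$, because $\lambda+k+1>-1/2$. These three bounds and the bounded overlap of the sets $2Q$ prove \eqref{goal} for $i=3$.
\end{proof}

We need five cases of the lemma. Let $\iota=\min\{1,\mu(k+1)-a\}>0$, and take for $(\alpha_1,\alpha_2,\alpha_3)$ the triples
\[
(\tfrac12,-\iota,a+\iota),\quad(\tfrac12,-a-\mu,\mu),\quad(0,-\mu,\mu),\quad(-\tfrac12,-a,0),\quad(-\tfrac12,0,a).
\]
The first and third hypotheses hold because $0<a<\mu(k+1)$. The second holds because $|\alpha_1+\nu\alpha_2|\le b<\eta$ in each case; here we use $a<r$ and $\nu\le(1+\nu)/2\le b$. We obtain, in the same order,
\begin{subequations}
\begin{align}
E_{\sigma^{1/2}t^a}(\psi)&\lesssim\kappa^{1/2}\norm{\sigma^{3/2}t^ag},\label{E1}\\
E_{\sigma^{1/2}t^{-a}}(\psi)&\lesssim\kappa^{1/2}\norm{\sigma^{3/2}t^{-a-\mu}g},\label{E2}\\
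E_1(\psi)&\lesssim\kappa^{1/2}\norm{\sigma t^{-\mu}g},\label{E3}\\
E_{\sigma^{-1/2}t^{-a}}(\psi)&\lesssim\norm{\sigma^{1/2}t^{-a}g},\label{E4}\\
E_{\sigma^{-1/2}t^a}(\psi)&\lesssim\norm{\sigma^{1/2}t^{(a-\mu)_+}g}.\label{E5}
\end{align}
\end{subequations}

\subsubsection{Step 2: Weighted error estimates for the adjoint equation.}

\begin{lemma}\label{lem:stab}
Let $\kappa$ be fixed and sufficiently small. Let $L^*\psi=g\in L^2(\Omega)$ and $e=\psi-\psi_h$. For $\omega\in\{\sigma^{-1/2}t^{-a},\ \sigma^{-1/2}t^a,\ 1\}$ we have
\begin{equation}\label{stab1}
\tn e_\omega\lesssim E_\omega(\psi).
\end{equation}
For the last two of these weights we also have
\begin{equation}\label{stab2}
\sum_K\omega_K^2h_K^{-2}\norm e_K^2\lesssim E_\omega(\psi)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=I_h\psi-\psi_h$ and $w=I_h(\omega^2\xi)$. Both belong to $X_h^0$. On $K$ and its faces, $w=\omega_K^2\xi+w_K'$ with $w_K'=I_h((\omega^2-\omega_K^2)\xi)$. On $K$ we have $|\omega^2-\omega_K^2|\lesssim\omega_K^2h_K/\sigma_K$. Inverse inequalities and the $L^2$ stability of the projections give
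\[
\tn{w_K'}_K\lesssim\omega_K^2\sigma_K^{-1}\big(\norm\xi_K+h_K^{1/2}\norm{\widehat\xi}_{\partial K}\big)\lesssim\omega_K^2\big(\sigma_K^{-1}\norm\xi_K+\kappa\tn\xi_K\big).
\]
By \eqref{galerkin}, $\BB(w,e)=0$, and therefore
\[
\sum_K\omega_K^2\BB_K(\xi,\xi)=-\BB(w,\psi-I_h\psi)-\sum_K\BB_K(w_K',\xi).
\]
Put $Z=\norm{\omega\sigma^{-1}\xi}$. Since $\sigma\lesssim1$, \eqref{local} yields
\[
\tn\xi_\omega^2\lesssim Z^2+(\tn\xi_\omega+Z)E_\omega(\psi)+(Z+\kappa\tn\xi_\omega)\tn\xi_\omega .
\]
For small $\kappa$ this gives $\tn\xi_\omega\lesssim E_\omega(\psi)+Z$. By Poincar\'e's inequality, $\norm{\psi-\Pi\psi}_K\lesssim h_KE_K(\psi)$. Hence
\begin{equation}\label{kick}
\tn e_\omega\lesssim E_\omega(\psi)+\norm{\omega\sigma^{-1}e}.
\end{equation}

If $L\varphi=\phi\in L^2(\Omega)$, then \eqref{consistent} and \eqref{galerkin} imply
\begin{equation}\label{duality}
(\phi,e)=\BB(\varphi-I_h\varphi,e)\lesssim E_{1/\omega}(\varphi)\tn e_\omega .
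\end{equation}
For all three weights, \eqref{E1}--\eqref{E3} give $E_{1/\omega}(\varphi)\lesssim\kappa^{1/2}\norm{\omega^{-1}\sigma\phi}$. The choice $\phi=\omega^2\sigma^{-2}e$ shows that $\norm{\omega\sigma^{-1}e}\lesssim\kappa^{1/2}\tn e_\omega$. We now fix $\kappa$ so small that this term can be absorbed in \eqref{kick}, for both values of $a$. This proves \eqref{stab1}.

From here on, constants may depend on $\kappa$, and we again have $h_K\simeq\sigma t^{-\mu}$. For the last two weights, \eqref{E2} and \eqref{E3} give $E_{1/\omega}(\varphi)\lesssim\norm{\omega^{-1}\sigma t^{-\mu}\phi}$. Taking $\phi=\omega^2\sigma^{-2}t^{2\mu}e$ in \eqref{duality} proves \eqref{stab2}.
\end{proof}

\subsubsection{Step 3: Estimates for the boundary flux.}

\begin{lemma}\label{lem:flux}
If $L^*\psi=g\in L^2(\Omega)$ and $v\in L^2(\Gamma)$, then
\begin{align}
\norm{(S^*-S_h^*)g}_\Gamma&\lesssim E_{\sigma^{-1/2}t^{-a}}(\psi),\label{flux1}\\
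\norm{\sigma^{-1/2}t^a(S-S_h)v}&\lesssim\norm v_\Gamma .\label{flux2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{Shstar}, on a boundary face of $K$ we have
\[
(S^*-S_h^*)g=-\partial_ne+\bm R[e]\cdot\bm n+P_M\big((h_K^{-1}+\tau_2)[e]\big).
\]
The $L^2$ norm of this function on the face is at most $Ch_K^{-1/2}\tn e_K$. On such an element $t\simeq1$ and $h_K\simeq\sigma$, so \eqref{flux1} follows from \eqref{stab1}. Combining it with \eqref{E4} gives $\norm{(S^*-S_h^*)g}_\Gamma\lesssim\norm{\sigma^{1/2}t^{-a}g}$, and \eqref{flux2} is the adjoint of this estimate.
\end{proof}

\begin{lemma}\label{lem:z}
The optimal adjoint state satisfies $E_{\sigma^{-1/2}t^{-a_0}}(z)\lesssim H^r\DD$. Consequently,
\begin{equation}\label{zbounds}
\norm{(S^*-S_h^*)(y-y_d)}_\Gamma\lesssim H^r\DD,\qquad E_1(z)\lesssim(H^r+h^{m+1})\DD .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{app2}, the elements that meet $\{\rho\le\rho_0\}$ contribute at most
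\[
C\rho_0^{\,b-1/2}\norm z_{\KK^2_{b+1}}\lesssim H^r\DD .
\]
Each of the other elements lies in $2B$ for some $B\in\mathcal W$ on which $\rt\simeq R_B$. For these we use \eqref{app1} with $j=m$, and
\[
\sigma^{-1/2}t^{-a_0}h_K^{m+1}\simeq\ell^r\sigma^{m-s}.
\]
We also have
\[
\sum_{K\subset2B}\sigma_K^{2(m-s)}|z|^2_{m+2,K}\lesssim R_B^{-2(s+2)}\big(\norm z^*_{s+2,2B}\big)^2 .
\]
This is immediate if $s=m$. If $s>m=k$, it follows from the Hardy inequality $\norm{\delta^{-\theta}v}_{2B}\lesssim R_B^{-\theta}\norm v^*_{\theta,2B}$ with $\theta=s-k<1/2$ and $v=\nabla^{k+2}z$; see \cite[Section~1.4.4]{Gri}. By \eqref{scales}, $\ell^rR_B^{-s-2}\simeq H^rR_B^{-b-1}$. Summing over $B$ and applying Theorem~\ref{thm:reg} proves the first assertion.

The flux bound in \eqref{zbounds} follows from \eqref{flux1} with $a=a_1>a_0$. The other bound follows from $\sigma^{1/2}t^{a_0}\lesssim1+H^{-a_0}$ and \eqref{scales}.
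\end{proof}

\subsubsection{Step 4: A conforming approximation of the state.}

The state may fail to belong to $H^1(\Omega)$, and its gradient need not have traces, so we do not insert it into $\BB$. We work with the residual of a continuous function $\chi\in W_h$. Let $\mathsf j(\chi)$ be the jump of its normal derivative across interior faces, and put
\[
\mathcal R_K=h_K\norm{f-L\chi}_K+h_K^{1/2}\norm{\mathsf j(\chi)}_{\partial K\setminus\Gamma}.
\]

\begin{lemma}\label{lem:chi}
There is a continuous $\chi\in W_h$ such that
\begin{equation}\label{chi}
\norm{u-\chi}_\Gamma^2+\sum_K\sigma_Kt_K^{-2a_0}\mathcal R_K^2\lesssim H^{2r}\DD^2 .
\end{equation}
If $b\ge1$, this remains true when $\norm{\nabla(y-\chi)}_K$ is added to $\mathcal R_K$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a smooth function that vanishes where $\rho\le\rho_0$, equals one where $\rho\ge2\rho_0$, and satisfies $|\nabla^j\zeta|\lesssim\rho_0^{-j}$. Put $v=\zeta y\in H^1(\Omega)$. By Theorem~\ref{thm:reg} and the product rule,
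\begin{equation}\label{cut1}
\norm v_{\KK^{s+1}_b}+\norm{\Delta v}_{\KK^s_{b-2}}\lesssim\DD .
\end{equation}
The functions $y-v$ and $f-Lv=(1-\zeta)f+2\nabla\zeta\cdot\nabla y-yL\zeta$ are supported in $\{\rho\le2\rho_0\}$, where $h_K\simeq\sigma\simeq\rho_0$ and $t\simeq1$. Since $1/2<b<2$, the same theorem gives
\begin{equation}\label{cut2}
\norm{u-v}_\Gamma+\rho_0^{3/2}\norm{f-Lv}\lesssim\rho_0^{\,b-1/2}\DD=H^r\DD .
\end{equation}
If $b\ge1$, the quantity $\rho_0^{1/2}\norm{\nabla(y-v)}$ obeys the same bound.

Let $\chi$ be the Scott--Zhang interpolant \cite{SZ} of $v$ of degree $k+1$. Let $\widetilde K$ be the patch of elements that touch $K$, and set
\[
F_K=\inf_{P\in\mathcal P^{k+1}}\norm{\nabla(v-P)}_{\widetilde K}+h_K\inf_{P\in\mathcal P^k}\norm{\Delta v-P}_K ,
\]
where $\mathcal P^j$ is the space of polynomials of degree at most $j$. The local interpolation estimate, and the local efficiency of the residual estimator for the Laplacian \cite[Chapter~1]{Ver}, state that
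\begin{align*}
h_K^{-1/2}\norm{v-\chi}_{\partial K}+\norm{\nabla(v-\chi)}_K&\lesssim F_K,\\
h_K\norm{\Delta(v-\chi)}_K+h_K^{1/2}\norm{\mathsf j(\chi)}_{\partial K\setminus\Gamma}&\lesssim\sum_{K'\subset\widetilde K}F_{K'} .
\end{align*}
Recall that $h_K\simeq\sigma_K$ and $t_K\simeq1$ on boundary elements. In view of \eqref{cut2}, it remains to prove
\begin{equation}\label{Fsum}
\sum_K\sigma_Kt_K^{-2a_0}F_K^2\lesssim H^{2r}\DD^2 .
\end{equation}

If $F_K\ne0$, then $\widetilde K\subset2Q$ for some $Q\in\mathcal Q$. Put $G_Q=|v|_{s+1,4Q}+\sigma_Q|\Delta v|_{s,4Q}$. We claim that
\begin{equation}\label{Flocal}
\sum_{\widetilde K\subset2Q}F_K^2\lesssim\sigma_Q^{2s}t_Q^{-2\mu(m+1)}G_Q^2 .
\end{equation}
If $4Q$ touches $\Gamma$, then $t_Q\simeq1$, and \eqref{Flocal} follows from the Bramble--Hilbert lemma. Otherwise, subtract from $v$ a polynomial $P$ of degree less than $s+1$ with $\norm{v-P}_{4Q}\lesssim\sigma_Q^{s+1}|v|_{s+1,4Q}$. This changes neither $|v|_{m+2,2Q}$ nor $|\Delta v|_{s,4Q}$. On a ball of unit size, $\norm{\Delta w}_s\lesssim|\Delta w|_s+\norm w_0$. Interior regularity for the Laplacian and scaling therefore give
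\[
|v|_{m+2,2Q}\lesssim\sigma_Q^{s-m-1}G_Q .
\]
Since $F_K\lesssim h_K^{m+1}|v|_{m+2,\widetilde K}$, \eqref{Flocal} holds in this case too.

By \eqref{ba}, $\sigma^{1/2}t^{-a_0}\sigma^st^{-\mu(m+1)}=\ell^r$. Summing \eqref{Flocal} and using \eqref{scales}, we bound the left side of \eqref{Fsum} by
\[
CH^{2r}\sum_{B\in\mathcal W}R_B^{2(s+1-b)}\big(|v|^2_{s+1,2B}+R_B^2|\Delta v|^2_{s,2B}\big).
\]
Now apply \eqref{cut1}.
\end{proof}

For a pair $w$ with $\widehat w=0$ on $\Gamma$, let $\Res(w)=(f,w)-\BB(\chi,w)$. Since $[\chi]=0$, integration by parts gives
\[
\Res(w)=(f-L\chi,w)_{\Th}-\langle\partial_n\chi,\widehat w\rangle_{\partial\Th}.
\]
As $\widehat w$ is single valued, the trace inequality yields
\begin{equation}\label{res}
|\Res(w)|\lesssim\sum_K\mathcal R_K\big(h_K^{-1}\norm w_K+\tn w_K\big).
\end{equation}

\subsubsection{Step 5: Estimates for $y-y_h(u)$ by a duality argument.}

\begin{lemma}\label{lem:state}
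For all $v\in L^2(\Gamma)$ we have
\[
\norm{y-y_h(u)}\lesssim(H^r+h^{m+2})\DD,\qquad|(y-y_h(u),S_hv)|\lesssim H^r\DD\norm v_\Gamma .
\]
\end{lemma}

\begin{proof}
Let $L^*\psi=g\in L^2(\Omega)$ and $e=\psi-\psi_h$. Subtract \eqref{discreteveryweak} from \eqref{veryweak}, and use \eqref{galerkin} with $w=\chi$. This gives
\[
(y-y_h(u),g)=\Res(e)+\langle u-\chi,(S^*-S_h^*)g\rangle_\Gamma .
\]
We estimate the first term by \eqref{res}, \eqref{chi} and Lemma~\ref{lem:stab} with $\omega=\sigma^{-1/2}t^a$, noting that $t^{a_0-a}\lesssim1+H^{a-a_0}$. We estimate the second by \eqref{chi} and \eqref{flux1}, noting that $t^{-a}\le t^a$. The result is
\begin{equation}\label{statedual}
|(y-y_h(u),g)|\lesssim H^r(1+H^{a-a_0})\,\DD\,E_{\sigma^{-1/2}t^a}(\psi).
\end{equation}

Take $a=a_2\le\mu$. By \eqref{E5}, the last factor is at most $C\norm g$. If $a_2=a_1$, then $H^{a_2-a_0}\le1$. Otherwise $a_2=\mu$ and $H^{r+\mu-a_0}\simeq h^{m+2}$. This proves the first estimate.

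For the second, take $a=a_1$ and $g=S_hv$. By \eqref{statedual}, it suffices to show that $E_{\sigma^{-1/2}t^{a_1}}(\psi)\lesssim\norm v_\Gamma$. Write $\psi=\psi'+\psi''$, where $L^*\psi'=Sv$ and $L^*\psi''=(S_h-S)v$. By \eqref{E5} and \eqref{flux2},
\[
E_{\sigma^{-1/2}t^{a_1}}(\psi'')\lesssim\norm{\sigma^{1/2}t^{a_1}(S_h-S)v}\lesssim\norm v_\Gamma .
\]
For $\psi'$, the elements that meet $\{t\le2\}$ contribute at most $CE_{\sigma^{-1/2}t^{a_2}}(\psi')\lesssim\norm{Sv}$. On the other elements, $\delta\simeq\sigma$ and $t^{a_1}h_K^{k+1}\lesssim\delta^{k+1}$. By \eqref{app1}, they contribute at most $C\norm{\delta^{k+1/2}\nabla^{k+2}\psi'}$.

To bound this norm, consider an interior ball $B=B(x,R)$ with $R=c_0\delta(x)$. Since $L(Sv)=0$, \eqref{loc2} gives $\norm{Sv}^*_{k,2B}\lesssim\norm{Sv}_{4B}$. Applying \eqref{loc1} to $\psi'$ minus its $L^2(2B)$ projection onto linear polynomials, we get
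\[
R^k|\psi'|_{k+2,B}\lesssim\norm{\psi'}_{2,2B}+\norm{Sv}_{4B}.
\]
Multiply by $R^{1/2}$, and sum the squares over a cover of $\Omega$ by such balls for which the sets $4B$ have bounded overlap. With $\delta\le\rho$ and \eqref{w1}, this yields
\[
\norm{\delta^{k+1/2}\nabla^{k+2}\psi'}\lesssim\norm{\rho^{1/2}\nabla^2\psi'}+\norm{\psi'}_{1,\Omega}+\norm{Sv}\lesssim\norm v_\Gamma .\qedhere
\]
\end{proof}

\subsubsection{Step 6: Estimates for $\norm{u-u_h}_\Gamma$ and $\norm{y-y_h}$.}

Let $v=u-u_h$, so that $y-y_h=y-y_h(u)+S_hv$. Subtract \eqref{reduced} from $\gamma u+S^*(y-y_d)=0$, and test with $v$. We obtain
\[
\gamma\norm v_\Gamma^2+\norm{S_hv}^2=-\langle(S^*-S_h^*)(y-y_d),v\rangle_\Gamma-(y-y_h(u),S_hv).
\]
By \eqref{zbounds} and Lemma~\ref{lem:state}, the right side is at most $CH^r\DD\norm v_\Gamma$. Therefore
\[
\norm{u-u_h}_\Gamma+\norm{S_hv}\lesssim H^r\DD .
\]
The first estimate of Lemma~\ref{lem:state} then gives $\norm{y-y_h}\lesssim(H^r+h^{m+2})\DD$.

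\subsubsection{Step 7: Estimates for $\norm{\bm p-\bm p_h}$, $\norm{z-z_h}$ and $\norm{\bm q-\bm q_h}$.}

Let $\widetilde z_h\in X_h^0$ be the discrete adjoint solution with right side $y-y_d$. Lemma~\ref{lem:stab} with $\omega=1$, \eqref{zbounds} and \eqref{coercive} give
\[
\tn{z-\widetilde z_h}+h^{-1}\norm{z-\widetilde z_h}\lesssim(H^r+h^{m+1})\DD,\qquad\tn{\widetilde z_h-z_h}\lesssim\norm{y-y_h}.
\]
By \eqref{fluxes}, $\norm{\bm p-\bm p_h}\lesssim\tn{z-z_h}$. The bounds for $z$ and $\bm p$ follow from Step~6.

Now let $\nu r\ge1/2$, that is, $b\ge1$. Then $y\in H^1(\Omega)$. If $a_0\le1/2$, we have $\sigma^{-1/2}t^{a_0}\le\ell^{-1/2}\le\rho_0^{-1/2}$. If $a_0>1/2$, then \eqref{elementary} gives
\[
\sigma^{-1/2}t^{a_0}\lesssim H^{-a_0}\rt^{\,\nu a_0-1/2}\lesssim\rho_0^{-1/2}+H^{-a_0}.
\]
In both cases Lemma~\ref{lem:chi} implies
\[
\norm{\nabla(y-\chi)}+\Big(\sum_K\mathcal R_K^2\Big)^{1/2}\lesssim Y:=(H^{r-1/(2\nu)}+h^{m+1})\DD .
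\]
Let $w\in X_h$ have the trace $\chi-u_h$ on $\Gamma$, with all its other components equal to zero. Since $h_K\gtrsim\rho_0$, \eqref{chi} and Step~6 give $\tn w\lesssim Y$. The pair $\xi=\chi-y_h-w$ belongs to $X_h^0$ and satisfies
\[
\BB(\xi,\xi)=-\Res(\xi)-\BB(w,\xi).
\]
Nodal averaging \cite{KP} provides $\xi^c\in W_h\cap H^1_0(\Omega)$ with $\sum_Kh_K^{-2}\norm{\xi-\xi^c}_K^2+\tn{\xi^c}^2\lesssim\tn\xi^2$. We have
\[
\Res(\xi^c)=(\nabla(y-\chi),\nabla\xi^c+\bm\beta\xi^c),
\]
and \eqref{res} applies to $\xi-\xi^c$. Hence $|\Res(\xi)|\lesssim Y\tn\xi$, and \eqref{coercive} gives $\tn\xi\lesssim Y$. By \eqref{fluxes},
\[
\norm{\bm q-\bm q_h}\lesssim\norm{\nabla(y-\chi)}+\tn{\chi-y_h}\lesssim Y .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Optimality of the Rates}\label{sec:lower}

We now show that the first two rates in Corollary~\ref{cor:main} cannot be improved. The proof first shows that every smooth function supported in a small part of a face is an optimal control. It then applies the classical bump function argument for $n$-widths \cite{Pin}.

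\begin{theorem}\label{thm:lower}
Assume \eqref{beta}, and let $0\le s<k+1/2$ and $r=s+1/2$. Fix a shape regularity constant. There is $c>0$ such that the following statements hold for every $N\ge1$.
\begin{enumerate}
\item For each subspace $U_N\subset L^2(\Gamma)$ of dimension at most $N$, there are data $f,y_d$ with $\DD\le1$ whose optimal control satisfies
\[
\inf_{v\in U_N}\norm{u-v}_\Gamma\ge cN^{-r/(d-1)} .
\]
\item There are data $f,y_d$ with $\DD\le1$, depending on $N$, whose optimal control satisfies
\[
\inf_{v\in M_h(\partial)}\norm{u-v}_\Gamma\ge cN^{-r/(d-1)}
\]
for all shape regular meshes with at most $N$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a flat ball $B$ centered on a face, and a $(d-1)$-dimensional cube $F$ in that face and in the closure of $\frac12B$. Let $u\in C_c^\infty(F)$, extended by zero. By the trace theorem there is $z\in H^{s+2}(\Omega)$, supported in $\overline B$, with $z=0$ and $\partial_nz=\gamma u$ on $\Gamma$, and with $\norm z_{s+2,\Omega}\lesssim\norm u_{r,\mathbb R^{d-1}}$. Let $\zeta$ be a smooth function that equals one on $B$ and vanishes outside $2B$. Define
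\[
y=\zeta Su,\qquad f=Ly=-2\nabla\zeta\cdot\nabla Su+(L\zeta)Su,\qquad y_d=y-L^*z .
\]
Then $(u,y,z)$ solves \eqref{state} and \eqref{adjoint}, so $u$ is the optimal control for these data. Local regularity gives $\norm{Su}_{s+1,2B}\lesssim\norm u_{r,\mathbb R^{d-1}}$, and hence $\DD\lesssim\norm u_{r,\mathbb R^{d-1}}$.

Divide $F$ into $n^{d-1}$ equal cubes. In each, place a rescaled copy $\phi_j$ of one fixed nonzero test function that is orthogonal to the polynomials of degree $k+1$. For $u$ in the span of the $\phi_j$ we have $\norm u_{r,\mathbb R^{d-1}}\lesssim n^r\norm u_\Gamma$. This follows from the disjoint supports for integer orders, and by interpolation for the others. Thus
\begin{equation}\label{bernstein}
\norm u_\Gamma\gtrsim n^{-r}\DD .
\end{equation}

For the first statement, take the least $n$ with $n^{d-1}>N$, and a nonzero $u$ in the span that is orthogonal to $U_N$. Normalize so that $\DD=1$, and use \eqref{bernstein}.

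For the second, take $u=\sum_j\phi_j$ and $n=\lceil MN^{1/(d-1)}\rceil$. Consider a mesh with at most $N$ elements. If $d=2$, at most $CN$ of the cubes contain a mesh vertex. If $d=3$, shape regularity and the Cauchy--Schwarz inequality show that the mesh edges in $\Gamma$ have total length at most $CN^{1/2}$. They therefore meet at most $C(N+nN^{1/2})$ cubes. In both cases, for a sufficiently large fixed $M$, at least half of the cubes lie in a single mesh face. On each of these cubes, $\phi_j$ is orthogonal to every $v\in M_h(\partial)$. Hence $\norm{u-v}_\Gamma^2\ge\frac12\norm u_\Gamma^2$, and we conclude by \eqref{bernstein} after normalization.
\end{proof}

The first statement applies to any method that seeks the control in a prescribed space of dimension $O(N)$. The second shows that, for fixed $k$, adapting a shape regular mesh to the data cannot improve the worst case rate either.

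\section{Conclusion}

We analyzed the HDG method of \cite{HMSZ} on meshes graded toward the boundary and its corners or edges, for a smooth velocity with nonpositive divergence. For data in $H^s(\Omega)$ with $0\le s<k+1/2$, the control converges at the optimal rate $N^{-(s+1/2)}$ in every Lipschitz polygon. In a Lipschitz polyhedron it converges at the optimal rate $N^{-(s+1/2)/2}$ if $s+1/2<2\eta_*-1$.

Several questions remain. We have not treated the endpoint $s=k+1/2$. Beyond the threshold in three dimensions, our rate does not match the lower bound, and we expect that anisotropic elements along the edges are needed. The constants depend on $\bm\beta$ and $\gamma$, so the estimates are not uniform in the convection dominated regime. Finally, the results are asymptotic and we have not carried out numerical experiments, so it remains to be seen at which mesh sizes these rates set in.

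\end{document}
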